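# The Online Median Problem: A Short Proof by Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mettu and Plaxton showed that the $n$ points of a weighted metric space can be ordered so that every prefix is a $29.86$-approximate solution to the $k$-median problem of its size. With an arbitrarily small loss in the ratio, their algorithm runs in $O(n^2+\ell n)$ time, where $\ell$ is the logarithm of the aspect ratio. We give a short, self-contained proof of this theorem with the better ratio $80/3$. We use their hierarchically greedy algorithm with different constants and rounded radii. The analysis rests on one exchange lemma, which concerns a single round of the algorithm and replaces the pruning and matching arguments of the original proof. A finer rounding gives ratio $40/3+\varepsilon$ for any fixed $\varepsilon>0$. The same argument gives ratio $80\lambda^3/3$ for $\lambda$-approximate metrics, and a constant ratio for the $k$-means objective with centers at input points. All of the algorithms are deterministic. As in the original paper, the time bounds charge unit cost for arithmetic and for rounding to a power of a fixed base.

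**Key words.** approximation algorithms, $k$-median, online median, incremental clustering, $k$-means

## 1. Introduction

Suppose that a county builds a new clinic whenever its budget allows, and never closes one. The planners know where the residents live, but not how many clinics will eventually be funded. They want a building order under which, at every stage, the average trip to a clinic is nearly as short as it could be with that number of clinics. This is the *online median problem*, now often called the *incremental median problem*.

Mettu and Plaxton [9] introduced the problem and proved that a constant-competitive order exists and can be found in time linear in the input size. Their algorithm is easy to state. To place a facility, it selects a valuable ball far from the existing facilities, moves to the most valuable smaller ball nearby, and repeats until one point remains. The analysis is harder, because it compares the sequences of balls produced in different rounds. These sequences are pruned until they are disjoint and are then matched with the optimal facilities.

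We show that balls from different rounds need never be compared. We follow a hybrid solution that contains both the facilities placed so far and some of the optimal ones. Each new facility either takes the place of an optimal one at no cost, or saves enough to pay for removing one at the end.

### 1.1. Problem definitions

Let $U$ be a set of $n\ge2$ points with nonnegative weights $w$ and a metric $d$. Let $\Delta$ and $\delta$ be the largest and smallest distances between distinct points, and put $\ell=1+\log_2(\Delta/\delta)$. A *configuration* is a nonempty subset of $U$. For a configuration $X$, let
$$d(y,X)=\min_{x\in X}d(y,x),\qquad \mathit{cost}(X)=\sum_{y\in U}w(y)\,d(y,X).$$
We adopt the convention $d(y,\emptyset)=\Delta$. For every $X\subseteq U$, empty or not, we then have $d(y,X)\le d(y,x)+d(x,X)$ and $d(y,X\cup\{x\})=\min\{d(y,X),d(y,x)\}$.

Given an ordering of $U$, let $Z_k$ be the set of its first $k$ points. The ordering is *$c$-competitive* if $\mathit{cost}(Z_{|X|})\le c\cdot\mathit{cost}(X)$ for every configuration $X$.

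Running times count arithmetic operations, comparisons, and roundings to an integral power of a fixed base. The last operation is also used in the linear-time implementation of [9].

### 1.2. Previous work

The main theorem of [9] gives a ratio below $29.86$ for metrics. More generally, it gives ratio $2\lambda(\gamma+1)$ for $\lambda$-approximate metrics, where $\gamma$ is a parameter of the algorithm (see section 3). The $O(n^2+\ell n)$ time bound is obtained by first rounding the distances, at an arbitrarily small loss in the ratio.

A second approach reduces the problem to its offline version. Chrobak, Kenyon, Noga, and Young [3] and Lin, Nagarajan, Rajaraman, and Williamson [8] show that a $c$-approximation algorithm for $k$-median yields an $8c$-competitive ordering. Lin et al. also obtain ratio $16$ in polynomial time, and the $(1+2/e+\varepsilon)$-approximation announced in [10] would give about $13.9$. Chrobak and Hurand [2] prove that a $(2+4\sqrt2)$-competitive ordering always exists. The reductions in [3, 8] are short, but their efficient versions depend on a separate approximation algorithm, which is run many times. They are not known to give a linear time bound.

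The hierarchically greedy algorithm itself has been simplified by Dupré la Tour, Henzinger, and Saulpic [4], for private clustering, and by Dupré la Tour and Saulpic [5], for fast implementations in Euclidean spaces and graphs; see also [6]. These papers aim at constant factors and do not optimize them. To our knowledge, their analyses retain the plan of [9].

### 1.3. Contributions

We prove that a variant of the algorithm of [9] is $80/3$-competitive on every weighted metric space and runs in $O(n^2+\ell n)$ time. The proof of the ratio uses three short lemmas and no outside results. It needs no disjoint family of balls, no pruning, no matching, and no offline algorithm. We do not analyze the parameter settings of [9]. With our settings the bound is smaller than theirs for every $\lambda\ge1$.

The new ingredients are the hybrid potential of section 2.2 and the exchange lemma, Lemma 2.3. Several other ideas are borrowed.

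- The algorithm and the value of a ball are due to Mettu and Plaxton. So is the idea of examining the step at which a sequence of balls moves away from the optimal facilities. Lemma 2.2 plays the role of their Lemmas 3.2–3.5, and our time analysis follows theirs.
- Restricting the radii to powers of two appears in [4].
- Trading optimal centers for greedy ones, one at a time, is modeled on the analysis of the greedy algorithm for $k$-center with outliers by Charikar, Khuller, Mount, and Narasimhan [1].
- Charging a common price for each remaining facility is in the spirit of the Lagrangian relaxation of Jain and Vazirani [7].

### 1.4. Outline

Section 2 gives the algorithm, its competitive ratio, and its running time for metrics. Section 3 treats two relaxations of the triangle inequality. Section 4 closes with some remarks.

## 2. Online median placement

Write $a^+$ for $\max\{a,0\}$. We use the following definitions.

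(i) A *ball* is a pair $(x,r)$ with $x\in U$ and $r\ge0$. Its *value* is
$$\mathit{value}(x,r)=\sum_{y\in U}w(y)\,(r-d(x,y))^+.$$

(ii) A *candidate* of the ball $(p,r)$ is a point $x$ with $d(p,x)\le 3r/2$.

(iii) For $Z\subseteq U$ and $x\notin Z$, let $\rho(x,Z)$ be the largest number $r=2^i$, $i\in\mathbb Z$, such that $12r\le d(x,Z)$. For $x\in Z$, let $\rho(x,Z)=0$. In both cases,
$$12\rho(x,Z)\le d(x,Z)\le24\rho(x,Z).\tag{1}$$

(iv) Let $\mathit{peak}(Z)=\max_{x\in U}\mathit{value}(x,\rho(x,Z))$.

Adding points to $Z$ cannot increase any $\rho(x,Z)$, so it cannot increase $\mathit{peak}(Z)$.

### 2.1. Algorithm

Start with $Z_0=\emptyset$. Round $i$, for $0\le i<n$, consists of three steps.

1. Choose $p\notin Z_i$ to maximize $\mathit{value}(p,\rho(p,Z_i))$, and set $r=\rho(p,Z_i)$.
2. While $(p,r)$ has a candidate other than $p$, replace $(p,r)$ by $(x,r/2)$, where $x$ maximizes $\mathit{value}(x,r/2)$ over all candidates of $(p,r)$, including $p$.
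3. Set $Z_{i+1}=Z_i\cup\{p\}$.

Ties are broken arbitrarily. The ball chosen in step 1 has value $\mathit{peak}(Z_i)$. Step 2 ends at the latest when $3r/2<\delta$. Lemma 2.4(v) shows that the point added in step 3 is new, so the algorithm outputs an ordering of $U$.

### 2.2. Competitive ratio

For $Z,X\subseteq U$, define the potential
$$\Phi(Z,X)=\sum_{y\in U}w(y)\,\min\{d(y,Z),\ 10\,d(y,X)\}.$$
This is the cost of a hybrid solution in which the facilities of $X$ charge ten times as much per unit distance as those of $Z$. We call the minimum in this sum the *term* of $y$.

**Theorem 2.1.** *If $d$ is a metric, then $\mathit{cost}(Z_{|X|})\le\frac{80}{3}\,\mathit{cost}(X)$ for every configuration $X$.*

*Proof.* Let $k=|X|$ and $X_0=X$. For $i=0,\dots,k-1$, apply Lemma 2.3 below to round $i$ and the set $X_i$. If alternative (a) holds, put $X_{i+1}=X_i$. Otherwise, obtain $X_{i+1}$ by deleting the point given by alternative (b). Since $|X_i|\ge k-i$, the lemma is always applied to a nonempty set.

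Exactly $|X_k|$ of these $k$ rounds delete nothing. Each of them lowers $\Phi(Z_i,X_i)$ by at least $9\,\mathit{peak}(Z_i)\ge9\,\mathit{peak}(Z_k)$, and the other rounds do not raise it. Hence
$$\Phi(Z_k,X_k)+9\,|X_k|\,\mathit{peak}(Z_k)\le\Phi(\emptyset,X)\le10\,\mathit{cost}(X).$$
By Lemma 2.2 below, the left side is at least $\frac38\,\mathit{cost}(Z_k)$. ∎

**Lemma 2.2.** *For every configuration $Z$ and every $X\subseteq U$,*
$$\mathit{cost}(Z)\le\tfrac83\,\bigl[\Phi(Z,X)+9\,|X|\,\mathit{peak}(Z)\bigr].$$

*Proof.* We claim that every point $y$ satisfies
$$d(y,Z)\le\tfrac83\Bigl[\min\{d(y,Z),10\,d(y,X)\}+9\sum_{x\in X}(\rho(x,Z)-d(x,y))^+\Bigr].$$
This is clear if the minimum equals $d(y,Z)$. Otherwise $X$ is nonempty. Let $x$ be a point of $X$ nearest to $y$, and put $t=d(x,y)$ and $\rho=\rho(x,Z)$. The bracket is at least $10t+9(\rho-t)=t+9\rho$, while (1) gives
$$d(y,Z)\le t+24\rho\le\tfrac83\,(t+9\rho).\tag{2}$$
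This proves the claim. Multiply it by $w(y)$, sum over $y$, and use $\mathit{value}(x,\rho(x,Z))\le\mathit{peak}(Z)$. ∎

It remains to establish the exchange lemma, which we prove in the next subsection.

**Lemma 2.3.** *Suppose that a round starts with the set $Z$ and produces $Z'=Z\cup\{z\}$. For every configuration $X$, at least one of the following holds:*

(a) $\Phi(Z',X)\le\Phi(Z,X)-9\,\mathit{peak}(Z)$;

(b) $\Phi(Z',X\setminus\{x\})\le\Phi(Z,X)$ *for some* $x\in X$.

### 2.3. Proof of Lemma 2.3

Let $(p_0,r_0),\dots,(p_m,r_m)$ be the balls visited in the round. Thus $r_{j+1}=r_j/2$, and $z=p_m$ is the only candidate of the last ball. We first collect the consequences of the triangle inequality that we need.

**Lemma 2.4.** *For $0\le j\le m$ and all points $x$ and $y$:*

(i) $d(y,z)\le3r_j+d(y,p_j)$;

(ii) $d(y,Z)\ge12r_j-d(y,p_j)$;

(iii) *if $x$ is not a candidate of $(p_j,r_j)$, then* $d(y,x)\ge\frac32r_j-d(y,p_j)$;

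(iv) *if $x$ is a candidate of $(p_j,r_j)$ and $j<m$, then* $d(y,z)\le9r_{j+1}+d(y,x)$;

(v) *if $x$ is a candidate of $(p_j,r_j)$, then* $d(x,z)\le\frac92r_j<d(x,Z)$. *In particular, $z\notin Z$.*

*Proof.* Summing the steps from $p_j$ to $z$ gives $d(p_j,z)\le\frac32(r_j+r_j/2+\cdots)=3r_j$. Also $d(p_j,Z)\ge12r_j$. This holds for $j=0$ by (1), and it passes from $j$ to $j+1$ because $12r_j-\frac32r_j\ge12r_{j+1}$. Each part now follows from the triangle inequality. For the last claim, take $x=z$ and $j=m$. ∎

We now prove Lemma 2.3. If $z\in X$, then (b) holds with $x=z$, since moving $z$ from $X$ to $Z$ raises no term. So assume $z\notin X$. Then the last ball has no candidate in $X$. Let $(p,r)=(p_j,r_j)$ be the *first* ball with no candidate in $X$.

*Adding $z$.* Adding $z$ to $Z$ raises no term. Consider a point $y$ with $t=d(y,p)<r$. By Lemma 2.4(ii) and (iii), its term in $\Phi(Z,X)$ is at least
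$$\min\{12r-t,\ 15r-10t\}\ge12r-8t.$$
By Lemma 2.4(i), its term in $\Phi(Z',X)$ is at most $3r+t$. The term therefore drops by at least $9(r-t)$. Summing over $y$ with weights,
$$\Phi(Z',X)\le\Phi(Z,X)-9\,\mathit{value}(p,r).\tag{3}$$
If $j=0$, this is (a).

*Deleting $x$.* If $j>0$, some $x\in X$ is a candidate of $(p_{j-1},r_{j-1})$. Step 2 chose $p$ when $x$ was available, so
$$\mathit{value}(x,r)\le\mathit{value}(p,r).\tag{4}$$
Deleting $x$ from $X$ changes the term of $y$ in $\Phi(Z',X)$ only if that term equals $10\,d(y,x)$. The new term is at most $d(y,z)$, which is at most $9r+d(y,x)$ by Lemma 2.4(iv). The term therefore rises by at most $9(r-d(y,x))^+$. Summing over $y$ with weights,
$$\Phi(Z',X\setminus\{x\})\le\Phi(Z',X)+9\,\mathit{value}(x,r).\tag{5}$$
Together, (3), (4), and (5) give (b). ∎

### 2.4. Time complexity

**Theorem 2.5.** *The algorithm can be implemented in $O(n^2+\ell n)$ time.*

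*Proof.* Every positive radius that arises is a power of two in $[\delta/24,\Delta/12]$, so there are $O(\ell)$ of them.

For each $x$, place the points $y$ into buckets according to the least such radius $r$, if any, with $d(x,y)\le r$. Prefix sums of $w(y)$ and $w(y)\,d(x,y)$ over the buckets give $\mathit{value}(x,r)$ for all these radii. A second bucket sort, on $2d(x,y)/3$, gives a list in which the candidates of each ball $(x,r)$ form a prefix. This preprocessing takes $O(n+\ell)$ time per point.

Updating the numbers $d(x,Z_i)$ and $\rho(x,Z_i)$ and executing step 1 take $O(n)$ time per round. In step 2, the time spent on a ball is proportional to its number of candidates. If $x$ is a candidate of a ball of radius $r$ visited in round $i$, then Lemma 2.4(v) gives
$$d(x,Z_{i+1})\le\tfrac92r<d(x,Z_i).$$
For given $x$ and $r$, this holds for at most one $i$, and no radius is repeated within a round. Step 2 therefore takes $O(\ell n)$ time over all rounds. ∎

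**Corollary 2.6.** *For metrics and any fixed $\varepsilon>0$, a $(40/3+\varepsilon)$-competitive ordering can be computed in $O(n^2+\ell n)$ time.*

*Proof.* Fix a positive integer $q$. In the definition of $\rho$, allow all integral powers of $2^{1/q}$. This set is still closed under halving. The constant $24$ in (1) and (2) becomes $12\cdot2^{1/q}$, so the factor $\frac83$ in Lemma 2.2 becomes $\frac43\cdot2^{1/q}$. Nothing else changes, except that there are now $O(q\ell)$ radii. The ratio is $\frac{40}3\cdot2^{1/q}$, and it suffices to take $q$ large. ∎

## 3. Approximate metrics

In this section $d$ is symmetric, nonnegative, and zero exactly on pairs of equal points, and $\lambda\ge1$ is fixed. Following [9], we call $d$ a *$\lambda$-approximate metric* if
$$d(x_0,x_s)\le\lambda\sum_{0\le i<s}d(x_i,x_{i+1})$$
for every sequence of points. We call it a *weakly $\lambda$-approximate metric* if this is required only for $s=2$.

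**Theorem 3.1.** *In $O(n^2+\ell n)$ time, one can deterministically compute*

(a) *an $\frac{80}3\lambda^3$-competitive ordering, if $d$ is a $\lambda$-approximate metric;*

(b) *an $\frac{80}3\lambda^8$-competitive ordering, if $d$ is a weakly $\lambda$-approximate metric.*

The squared distances of a metric form a weakly $2$-approximate metric. Part (b) therefore covers the $k$-means objective with centers in $U$.

*Proof.* In both cases, the candidates of $(p,r)$ are redefined as the points $x$ with $d(p,x)\le3\lambda r/2$. Lemma 2.4(iii) remains true, because $d(y,x)\ge d(p_j,x)/\lambda-d(y,p_j)$.

In the analysis only, we measure distances to the algorithm's facilities by an auxiliary function $e$. We put $e(y,Z)=\min_{x\in Z}e(y,x)$, and we let $e(y,\emptyset)$ be a constant that is at least every $e(y,x)$. We will find $e$ and constants $K,L\ge1$ with three properties.

- (P1) $e(y,Z)\le d(y,Z)\le L\,e(y,Z)$ for all $y$ and $Z$.
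- (P2) Lemma 2.4 holds when the terms written $d(\cdot,z)$ and $d(\cdot,Z)$ are replaced by $e(\cdot,z)$ and $e(\cdot,Z)$.
- (P3) $e(y,Z)\le K\,(d(y,x)+9\rho(x,Z))$ for all $x$, $y$, and $Z$.

These properties suffice. Replace $d(y,Z)$ by $e(y,Z)$ in the definition of $\Phi$. The proof of Lemma 2.3 applies by (P1) and (P2). The proof of Lemma 2.2, with (P3) in place of (2), gives
$$\sum_{y\in U}w(y)\,e(y,Z)\le K\,\bigl[\Phi(Z,X)+9\,|X|\,\mathit{peak}(Z)\bigr].$$
The proof of Theorem 2.1 and (P1) then give ratio $10KL$. In both cases below there are $O(\ell)$ radii, so the proof of Theorem 2.5 applies as well, with the candidate lists sorted on $2d(x,y)/(3\lambda)$ and with (P2) supplying part (v).

*Part (a).* For $x\notin Z$, let $\rho(x,Z)$ be the largest power of two with $12\lambda^2\rho(x,Z)\le d(x,Z)$. Let $d^*$ be the shortest-path metric of the complete graph with edge lengths $d$. By hypothesis, $d/\lambda\le d^*\le d$. Put $e=d^*/\lambda$ and $e(y,\emptyset)=\Delta/\lambda$. Then $e$ is a metric with $d/\lambda^2\le e\le d/\lambda$, which gives (P1) with $L=\lambda^2$.

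We have $e(p_0,Z)\ge12r_0$, and $e(p_j,x)\le\frac32r_j$ for every candidate $x$ of $(p_j,r_j)$. The proofs of parts (i), (ii), (iv), and (v) of Lemma 2.4 can thus be carried out in the metric $e$. Since $e\le d$, this gives (P2). Finally, $e(y,Z)\le d(y,x)+24\lambda\,\rho(x,Z)$, which gives (P3) with $K=8\lambda/3$.

*Part (b).* Use integral powers of $2\lambda$ as radii, and divide the radius by $2\lambda$ instead of $2$ in step 2. For $x\notin Z$, let $\rho(x,Z)$ be the largest such power with $12\lambda^6\rho(x,Z)\le d(x,Z)$. Put $e=d/\lambda^5$, also for the empty set, so that (P1) holds with $L=\lambda^5$.

Downward induction on $j$ gives $d(p_j,z)\le3\lambda^2r_j$, since
$$\lambda\bigl(\tfrac32\lambda r_j+3\lambda^2r_{j+1}\bigr)=3\lambda^2r_j.$$
Upward induction gives $d(p_j,Z)\ge12\lambda^6r_j$. Indeed, if this holds for $j$, then every candidate $x$ of $(p_j,r_j)$ satisfies
$$d(x,Z)\ge12\lambda^5r_j-\tfrac32\lambda r_j\ge\tfrac{21}2\lambda^5r_j,$$
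and for $j<m$ the right side equals $21\lambda^6r_{j+1}$. Such a candidate also satisfies
$$d(x,z)\le\lambda\bigl(\tfrac32\lambda+3\lambda^2\bigr)r_j\le\tfrac92\lambda^3r_j.$$
The last two displays give part (v). One more use of the weak triangle inequality gives
$$d(y,z)\le3\lambda^3r_j+\lambda\,d(y,p_j),\qquad d(y,Z)\ge12\lambda^5r_j-d(y,p_j),$$
and, for a candidate $x$ and $j<m$,
$$d(y,z)\le9\lambda^5r_{j+1}+\lambda\,d(y,x).$$
Dividing by $\lambda^5$ yields parts (i), (ii), and (iv), so (P2) holds. Finally, $d(x,Z)\le24\lambda^7\rho(x,Z)$ implies $e(y,Z)\le d(y,x)+24\lambda^3\rho(x,Z)$. This gives (P3) with $K=8\lambda^3/3$. ∎

*Remark.* The bound in part (a) is smaller than the bound $2\lambda(\gamma+1)$ of [9] for every admissible choice of their parameters. Their conditions are
$$\alpha>1+\lambda,\qquad\beta\ge\frac{\lambda(\alpha-1)}{\alpha-1-\lambda},\qquad\gamma\ge\lambda\Bigl(\frac{\alpha(\alpha+1)\beta}{\alpha-1}+\alpha\Bigr).$$
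Put $a=1+\lambda$ and $s=\alpha-a>0$. Substituting for $\beta$ and applying the Cauchy–Schwarz inequality,
$$\gamma\ge\lambda\,(a+s)\Bigl(a+\frac{a^2-1}{s}\Bigr)\ge\lambda\bigl(a+\sqrt{a^2-1}\bigr)^2\ge(2+\sqrt3)^2\lambda^2,$$
where the last step uses $a^2\ge4\lambda$ and $a^2-1\ge3\lambda$. Hence $2\lambda(\gamma+1)>27.8\,\lambda^3$.

## 4. Concluding remarks

The potential $\Phi$ does the work that disjointness does in the original proof. A saving credited to one round lowers the terms of the points involved, so a later round cannot claim it again unless a deletion has first raised those terms, and every deletion is paid for. Each round can therefore be analyzed in isolation.

We chose the constants to keep the arithmetic simple, and we do not claim that the analysis is tight. It would be interesting to know whether an exchange argument can approach the existential bound $2+4\sqrt2$ of [2] while keeping a linear running time.
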